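# Optimal order of a transfer function model with delay for a high pressure pipeline

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report determines how accurately a linearised gas pipeline, with constant friction coefficient $\alpha>0$ and crossing time $T_d$, can be represented by two linear systems of $N$ states each that exchange signals through the delay $T_d$. First, a Hankel operator gives a lower bound for the $H_\infty$ error. Then a line with a multi-soliton profile gives a matching upper bound. For fixed $\alpha T_d$, the least error is of exact order $(\alpha T_d/8)^{2N}/(N!)^2$. For large $N$, this order is attained by passive models that reproduce the integrator and the steady pressure drop exactly. Finally, three customary model structures are shown to be unable to reach this rate.

## 1 Introduction

Lopes dos Santos, Azevedo Perdicoúlis, Ramos, Jank and Martins de Carvalho [1] represent a pipeline by a compact model made of the delay $T_d$ and one first order filter at each end. In this report we ask how small the error can be, over all frequencies, when each end is allowed $N$ states. For the linear pipeline of [1] the answer is
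$$\frac{1}{(N!)^2}\left(\frac{\alpha T_d}{8}\right)^{2N},$$
up to factors that depend only on $\alpha T_d$ (Corollary 2). For large $N$, passivity, the exact mass balance and the exact steady pressure drop can be imposed without changing this order (Theorem 3).

The same equations describe a lossy electrical line. Models of such lines that keep the delay include the method of characteristics [2], whose passivity is enforced afterwards [3], rational corrections of a hyperbolic model [4], and passive cascades of many shorter delays [5]. Theorem 4 shows that the basic forms of the first two converge much more slowly than the rate above, or not at all. The rational models of [6] have geometric error bounds on a finite frequency band.

The closest work to our upper bound is the representation of solutions by series of Bessel functions [7, 8], whose truncation errors are uniform in frequency, and the exact scattering theory of truncated multi-soliton potentials [9]. These works do not consider the least number of states, and we know of no earlier matching bounds.

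## 2 State-space model with delay

The linearised model of [1] is
$$\frac{\partial q}{\partial t}=-\mathcal A\frac{\partial p}{\partial \ell}-2\alpha q,\qquad \frac{\partial p}{\partial t}=-\frac{c^2}{\mathcal A}\frac{\partial q}{\partial \ell},\qquad 0\le \ell\le L .$$
Here $p$ is the pressure, $q$ the mass flow, $\mathcal A$ the cross-section and $c$ the speed of sound. Take $T_d=L/c$ as the unit of time, put $x=\ell/L-\frac12$, and multiply the pressure by $\mathcal A/c$. With
$$a=\alpha T_d,\qquad S=s+a,\qquad \gamma^2=S^2-a^2,$$
the Laplace transform gives
$$p'=-(S+a)q,\qquad q'=-(S-a)p. \tag{1}$$

The inputs are the inflows $u_1=q(-\frac12)$ and $u_2=-q(\frac12)$. The outputs are $y_1=p(-\frac12)$ and $y_2=p(\frac12)$. The transfer function is
$$G(s)=\frac{\gamma}{s}\begin{bmatrix}\coth\gamma&\operatorname{csch}\gamma\\ \operatorname{csch}\gamma&\coth\gamma\end{bmatrix}.$$
For a matrix with this symmetry, the subscripts $e$ and $o$ denote the eigenvalues on $(1,1)$ and $(1,-1)$. Thus, as $s\to0$,
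$$G_e=\frac\gamma s\coth\frac\gamma2=\frac2s+\frac a3+O(s),\qquad G_o=\frac\gamma s\tanh\frac\gamma2=a+O(s). \tag{2}$$
The pole of $G_e$ expresses the mass balance, and $G_o(0)$ gives the steady pressure drop.

Let $\mathcal M_N$ be the class of real models
$$\dot\xi_i=A_i\xi_i+B_i\begin{bmatrix}u_i\\v_i\end{bmatrix},\qquad \begin{bmatrix}y_i\\w_i\end{bmatrix}=C_i\xi_i+D_i\begin{bmatrix}u_i\\v_i\end{bmatrix},\qquad i=1,2,$$
$$v_1(t)=w_2(t-1),\qquad v_2(t)=w_1(t-1),$$
with $\dim\xi_i\le N$. The exchanged signals $w_i$ may have any finite dimension.

Suppose that the two ends are identical and the $w_i$ are scalar, and let $F_{22}$ be the transfer function from $v_i$ to $w_i$. The *characteristic function* is then
$$\det(sI-A_1)^2\left(1-e^{-2s}F_{22}(s)^2\right).$$
Its zeros are all the modes of the model, including those that cancel in the transfer function.

The *error* $\|G-\widehat G\|$ of a model $\widehat G$ is the norm on $L^2(0,\infty)$ of the difference of the two input-output maps, starting from rest. It is the $H_\infty$ norm of $G-\widehat G$, and may be infinite. Define
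$$E_N=\inf_{\widehat G\in\mathcal M_N}\|G-\widehat G\|,\qquad \eta_N=\frac{(a/8)^{2N}}{(N!)^2}.$$

For $0<\tau\le1$ we also consider the class $\mathcal D_n(\tau)$. It consists of one system with at most $n$ states, closed through finitely many pure delays of arbitrary lengths $\ge\tau$. Clearly $\mathcal M_N\subset\mathcal D_{2N}(\tau)$.

From now on $a>0$ is fixed. The positive constants $C$, the constants in $O(\cdot)$, and the meaning of "large $N$" depend only on $a$. We write $j=\sqrt{-1}$.

**Remark 1.** In these units the compact model of [1] is
$$\frac{S}{as}\begin{bmatrix}\tanh a\,\coth S&\sinh a\,\operatorname{csch}S\\ \sinh a\,\operatorname{csch}S&\tanh a\,\coth S\end{bmatrix}. \tag{3}$$
It belongs to $\mathcal M_1$. Each end forms $h_i=(S/s)u_i+e^{-2S}h_i$ by sending $h_i$ to the other end and back, and the outputs are combinations of these signals and their delayed copies. Its error is finite, since it has the same residue as $G$ at $s=0$. Hence $E_N<\infty$ for $N\ge1$.

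## 3 Spectral analysis of the Hankel operator

Until the first echo returns, one end of the pipeline behaves like a pipe of infinite length. With the branch $\gamma\sim S$, the impedance of such a pipe is
$$\frac\gamma s=1+\frac1\pi\int_{-a}^a\sqrt{\frac{a+\mu}{a-\mu}}\;\frac{d\mu}{S-\mu}.$$
Apart from the direct term, its impulse response is
$$k(t)=\frac1\pi\int_{-a}^a\sqrt{\frac{a+\mu}{a-\mu}}\;e^{(\mu-a)t}\,d\mu .$$
Let $H_\theta$ be the operator on $L^2(0,\theta)$ with kernel $k(t+t')$. We write $s_1\ge s_2\ge\dots$ for singular values.

**Theorem 1.** *For all $\theta>0$ and $N\ge0$,*
$$s_{N+1}(H_\theta)\ge\frac{a\theta}{6}\,e^{-4a\theta}\,\frac{(a\theta/8)^{2N}}{(N!)^2}.$$

**Proof:** Put $z=a\theta/2$. The substitutions $\mu=ax$ and $t=\theta(1+y)/2$ show that $H_\theta$ is unitarily equivalent to $(z/\pi)F^*F$, where $F$ acts on $L^2(-1,1)$ with kernel
$$F(x,y)=\left(\frac{1+x}{1-x}\right)^{1/4}e^{z(x-1)(1+y)}.$$
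Consider the kernel
$$K(x,y)=\frac2\pi(1-x^2)^{1/4}e^{zxy}(1-y^2)^{1/4}
=\frac2\pi\sqrt{1-x}\;e^{z(1-x)}\,F(x,y)\,e^{zy}(1-y^2)^{1/4}.$$
Bounding the two multipliers gives
$$s_{N+1}(K)\le\frac{2\sqrt2}{\pi}\,e^{3z}s_{N+1}(F). \tag{4}$$

The operator $K$ is unitarily equivalent to the operator with kernel $e^{zxy}$ on $L^2(w)$, where $dw=\frac2\pi\sqrt{1-x^2}\,dx$. In that space,
$$\langle Kf,f\rangle=\sum_{i\ge0}\frac{z^i}{i!}\,m_i^2,\qquad m_i=\int x^if\,dw .$$
For a real polynomial $f=\sum f_ix^i$, put $[f]^2=\sum i!\,z^{-i}f_i^2$. The Cauchy–Schwarz inequality gives
$$\|f\|^2=\sum f_im_i\le[f]\,\langle Kf,f\rangle^{1/2}. \tag{5}$$

The Chebyshev polynomials $U_n=\sum_i(-1)^i\binom{n-i}{i}(2x)^{n-2i}$ are orthonormal in $L^2(w)$. Since $((n-i)!)^2\le n!\,(n-2i)!$,
$$[U_n]^2=\left(\frac4z\right)^n\sum_i\frac{(z/4)^{2i}}{(i!)^2}\,\frac{((n-i)!)^2}{(n-2i)!}\le e^{z/2}\left(\frac4z\right)^n n! .$$
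Let $f$ have norm one and degree at most $N$. Using $(N-i)!\le N!/i!$, we find
$$[f]^2\le\sum_{n\le N}[U_n]^2\le e^{3z/4}(4/z)^NN! .$$
By (5) and the min–max principle, $s_{N+1}(K)\ge e^{-3z/4}(z/4)^N/N!$. Together with (4), this gives
$$s_{N+1}(H_\theta)\ge\frac{\pi z}{8}\,e^{-15z/2}\,\frac{(z/4)^{2N}}{(N!)^2},$$
which implies the statement. $\square$

The next corollary applies the usual rank argument of Hankel norm approximation [10] on a finite time window.

**Corollary 1.** *For every $N$, $E_N\ge\frac a6e^{-4a}\eta_N$. Every model in $\mathcal D_n(\tau)$ has error at least $s_{\lfloor n/2\rfloor+1}(H_{\tau/2})$.*

**Proof:** The functions $e^{2s}(G_{11}-\gamma/s)$ and $e^sG_{12}$ are bounded for large $\operatorname{Re}s$. By the Paley–Wiener theorem, $G_{11}$ acts as $\gamma/s$ until $t=2$, and $G_{12}$ does not act until $t=1$.

Take $u_2=0$ and $u_1$ supported in $(0,1)$, and observe $y_1$ on $(1,2)$. For the pipeline this map is $H_1$, after reversing the time of the input. For a model in $\mathcal M_N$, the second end is at rest until $t=1$, so $v_1=0$ until $t=2$. The map therefore factors through $\xi_1(1)$ and has rank at most $N$. The error is at least $s_{N+1}(H_1)$.

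For $\mathcal D_n(\tau)$, take both inputs supported in $(0,\tau/2)$ and observe both outputs on $(\tau/2,\tau)$. The pipeline gives $H_{\tau/2}\oplus H_{\tau/2}$, and the model gives an operator of rank at most $n$. $\square$

## 4 Transfer functions of a line with variable coupling

### 4.1 General coupling

We replace (1) by
$$p'=-(S+\beta(x))q,\qquad q'=-(S-\beta(x))p, \tag{6}$$
where $\beta$ is real, even and continuous. In the wave variables $\zeta=\frac12(p+q,\;p-q)^T$ this is the Zakharov–Shabat system
$$\zeta'=\begin{bmatrix}-S&\beta\\-\beta&S\end{bmatrix}\zeta. \tag{7}$$

Let $M$ be the matrix that maps $(p,q)$ at $x=-\frac12$ to $(p,q)$ at $x=\frac12$. Its determinant is one. The symmetry $(p,q)(x)\mapsto(p,-q)(-x)$ gives $M_{11}=M_{22}$. Put
$$Y=-\frac{M_{21}}{1+M_{11}},\qquad Z=-\frac{M_{12}}{1+M_{11}},$$
regarded as functions of $s$. Then $M$ maps $(1,Y)$ to $(1,-Y)$ and $(Z,1)$ to $(-Z,1)$. Also $1-YZ=2/(1+M_{11})$.

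We allow a static leak $g$ at each end, with $-1<g<1$. The inputs are then $u_1=(q+gp)(-\frac12)$ and $u_2=(-q+gp)(\frac12)$. The transfer function $\widetilde G$ of this line satisfies
$$\widetilde G_e=\frac1{Y+g},\qquad \widetilde G_o=\frac Z{1+gZ},\qquad \widetilde G_{12}=\frac1{(1+M_{11})(Y+g)(1+gZ)}. \tag{8}$$
The superscript $0$ refers to the pipeline, for which $\beta=a$. Thus $Y^0=1/G_e$ and $Z^0=G_o$.

For a function $f$ on an interval, define
$$\|f\|_*=\sup_{I,\lambda}\left|\int_If(t)e^{j\lambda t}dt\right|,$$
where $I$ runs over the subintervals and $\lambda$ over $\mathbb R$. Integration by parts gives
$$\|f\varphi\|_*\le\left(\sup|\varphi|+\int|\varphi'|\right)\|f\|_* . \tag{9}$$

**Lemma 1.** *For $\operatorname{Re}S\ge0$,*
$$\|M-M^0\|\le C\left(\|\beta-a\|_*+\|\beta-a\|_\infty^2\right)e^{\operatorname{Re}S}.$$

**Proof:** We work with (7). Let $\Lambda$ be its matrix for $\beta=a$, with eigenvalues $\pm\gamma$. For every $\beta$, the Hermitian part of the matrix in (7) is $\operatorname{diag}(-\operatorname{Re}S,\operatorname{Re}S)$. Hence a propagator over a length $l$ has norm at most $e^{l\operatorname{Re}S}$, and $|\operatorname{Re}\gamma|\le\operatorname{Re}S$.

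Two applications of Duhamel's formula express the difference of the propagators as
$$\int_{-1/2}^{1/2}(\beta(x)-a)\;e^{(1/2-x)\Lambda}\begin{bmatrix}0&1\\-1&0\end{bmatrix}e^{(1/2+x)\Lambda}\,dx$$
plus a remainder of norm at most $\|\beta-a\|_\infty^2e^{\operatorname{Re}S}$.

If $|S|\le2a$, the matrix in the integral and its derivative in $x$ are bounded, and (9) applies. If $|S|>2a$, the spectral projections $\frac12(I\pm\Lambda/\gamma)$ are bounded. The matrix is then a combination of $e^{\pm\gamma}$ and $e^{\pm2\gamma x}$ with bounded coefficients independent of $x$. It remains to apply (9) with the monotone functions $\varphi=e^{\pm2x\operatorname{Re}\gamma}\le e^{\operatorname{Re}S}$. $\square$

### 4.2 Soliton coupling

Take real nodes $\mu_1<\dots<\mu_N$ and numbers $b_k>0$, with $\mu_{N+1-k}=-\mu_k$ and $b_{N+1-k}=b_k$. Define a vector $b(x)$, a symmetric matrix $J(x)$ and the coupling $\beta(x)$ by
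$$b'=Jb,\qquad J'=-\beta\,bb^T,\qquad \beta=2|b|^2, \tag{10}$$
with $b(0)=(b_k)$ and $J(0)=\operatorname{diag}(\mu_k)$. Put
$$\rho=b^T(SI-J)^{-1}b,\qquad P=\det(SI-J),\qquad Q=\rho P .$$
As polynomials in $S$, $P$ is monic of degree $N$ and $Q$ has lower degree.

These couplings are multi-soliton potentials, and it is known that they make (7) solvable by polynomials and exponentials [9, 11]. We verify this in the form needed here.

**Lemma 2.** *The solution of (10) exists for all $x$, and $\beta$ is even. Moreover $e^{-Sx}(P(x),Q(x))^T$ and $e^{Sx}(Q(-x),P(-x))^T$ solve (7).*

**Proof:** The quantity $\operatorname{tr}J^2+|b|^4$ is constant, so the solution is global. Let $\Pi$ reverse the order of the coordinates. Then $(\Pi b(-x),-\Pi J(-x)\Pi)$ solves the same initial value problem, so $\beta$ is even.

Differentiation gives $\rho'=2S\rho-\beta-\beta\rho^2$ and $P'=\beta\rho P$. Hence $P'=\beta Q$ and $Q'=2SQ-\beta P$, which gives the first solution. The second follows from the symmetry $(\zeta_1,\zeta_2)(x)\mapsto(\zeta_2,\zeta_1)(-x)$. $\square$

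The Wronskian of these two solutions is independent of $x$. Evaluating it at $x=0$ gives
$$\Delta:=P(x)P(-x)-Q(x)Q(-x)=\Delta_-\Delta_+,$$
$$\Delta_\pm=P(0)\pm Q(0)=\det\left(SI-J(0)\pm b(0)b(0)^T\right). \tag{11}$$

**Theorem 2.** *For the coupling (10) and $-1<g<1$, the transfer function $\widetilde G$ is realised by a model in $\mathcal M_N$ with identical ends and scalar signals. Its characteristic function divides the entire function $\Delta\,(1+M_{11})(Y+g)(1+gZ)$.*

**Proof:** When $\Delta\ne0$, the general solution of (7) is
$$\zeta=\phi_1e^{-S(1/2+x)}\begin{bmatrix}P(x)\\Q(x)\end{bmatrix}+\phi_2e^{-S(1/2-x)}\begin{bmatrix}Q(-x)\\P(-x)\end{bmatrix}.$$
Put $n_\pm=(P+Q)(\pm\frac12)$ and $d_\pm=(P-Q)(\pm\frac12)\mp g\,n_\pm$. Then $n_-d_++n_+d_-=2\Delta$, and
$$u_1=d_-\phi_1-d_+e^{-S}\phi_2,\qquad y_1=n_-\phi_1+n_+e^{-S}\phi_2. \tag{12}$$
The same equations hold with the indices 1 and 2 exchanged.

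Take $w_i=e^{-a}\Delta_-\phi_i$, so that $v_1=e^{-S}\Delta_-\phi_2$. Eliminating $\phi_1$ from (12) gives
$$\begin{bmatrix}y_1\\e^aw_1\end{bmatrix}=\frac1{d_-}\begin{bmatrix}n_-&2\Delta_+\\ \Delta_-&d_+\end{bmatrix}\begin{bmatrix}u_1\\v_1\end{bmatrix}. \tag{13}$$
The polynomial $d_-$ has degree $N$ and leading coefficient $1+g$, so this rational matrix is proper. Its determinant is $-n_+/d_-$.

The characteristic polynomial of a minimal realisation is the least common denominator of all the minors. It therefore divides $d_-$, and $N$ states suffice. It also follows that the characteristic function divides $d_-^2-e^{-2S}d_+^2$.

Finally, (12) gives $\widetilde G_{12}=2e^{-S}\Delta/(d_-^2-e^{-2S}d_+^2)$. Comparison with (8) yields
$$d_-^2-e^{-2S}d_+^2=2e^{-S}\Delta\,(1+M_{11})(Y+g)(1+gZ). \qquad\square$$

## 5 Approximated transfer functions

### 5.1 Choice of the nodes

We now choose the data in (10) so that $\beta$ is close to $a$. For the pipeline, the role of $\rho$ is played by
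$$\rho^0=\frac{S-\gamma}{a}=\int\frac{d\sigma(\mu)}{S-\mu},\qquad d\sigma=\frac{\sqrt{a^2-\mu^2}}{\pi a}\,d\mu\quad\text{on }[-a,a].$$
The measure $\sigma$ has mass $a/2$, and we replace it by a quadrature rule. The approximation of a potential by solitons through the discretisation of a measure goes back to Marchenko [12]. Positive exponential sums and quadratures for Laplace transforms are studied in [13, 14].

Let $T_n$ be the Chebyshev polynomial of the first kind, and put
$$\omega(t)=2^{2-2N}\,t\,T_{2N-1}(t).$$
This polynomial is even and monic, and its $2N$ zeros lie in $[-1,1]$. Let $\mathcal U$ be the space of real solutions of $\omega(d/d\mu)f=0$.

Repeated use of Rolle's theorem, applied to $e^{-t\mu}f$ for the zeros $t$ of $\omega$, gives two standard facts. Zeros are counted with multiplicity.

- A nonzero element of $\mathcal U$ has at most $2N-1$ real zeros.
- If a smooth real $f$ has $2N+1$ zeros in an interval, then $\omega(d/d\mu)f$ vanishes somewhere in that interval.

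We use the Markov–Krein theorem [15, Ch. II]. It concerns a $2N$-dimensional space of continuous functions on a compact interval whose nonzero elements have at most $2N-1$ zeros, and a finite positive measure with infinite support. It states that exactly one rule with $N$ interior nodes and positive weights is exact on that space.

Let $\sigma_N=\sum b_k^2\delta_{\mu_k}$ be this rule for $\sigma$ and $\mathcal U$. By uniqueness it is symmetric, so it can be used in (10). Define
$$\mathcal E(t)=\int e^{t\mu}\,d(\sigma_N-\sigma)(\mu).$$

**Lemma 3.** *On $[-1,1]$ we have $\|\mathcal E\|_\infty\le C\sqrt N\,\eta_N$ and $\|\mathcal E\|_*\le C\eta_N$. For large $N$,*
$$\sum_k\frac{b_k^2}{a-\mu_k}<1. \tag{14}$$

**Proof:** For complex $t$, interpolate $e^{t\mu}$ from $\mathcal U+j\,\mathcal U$ at the $2N$ Chebyshev points $y_i$ of $[-a,a]$. These points satisfy $\prod|\mu-y_i|\le2(a/2)^{2N}$ on that interval. Both measures have mass $a/2$, because $1\in\mathcal U$, and they agree on the interpolant. Lemma 5 of Appendix A gives
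$$\left|\frac{\mathcal E(t)}{\omega(t)}\right|\le2a\,e^{a(2+|t|)}\frac{(a/2)^{2N}}{(2N)!},\qquad t\in\mathbb C.$$
Thus $\mathcal E=t\,T_{2N-1}(t)\,\varphi(t)$ with $\varphi$ entire. By Cauchy's estimate and $\binom{2N}{N}\ge4^N/(2\sqrt N)$,
$$|\varphi|+|\varphi'|\le C\,\frac{(a/4)^{2N}}{(2N)!}\le C\sqrt N\,\eta_N\quad\text{on }[-1,1].$$
This proves the first bound. The second follows from (9) and Lemma 6 of Appendix B.

For (14), take $f(\mu)=1/(a-\mu)$ on $[-a,a)$. We have $|\omega|\le2^{2-2N}$ on $[0,1]$, $\omega\ge0$ on $[1,\infty)$ and $\omega\ge1$ on $[2,3]$. Hence, for large $N$,
$$\omega(d/d\mu)f=\int_0^\infty\omega(t)e^{-(a-\mu)t}dt\ge e^{-6a}-2^{2-2N}>0 .$$
Let $f_0\in\mathcal U$ agree with $f$ in value and derivative at every $\mu_k$. By the second fact above, these $N$ zeros of $f-f_0$ are exactly double, and there are no others. Since $f\to+\infty$ at $a$, we have $f>f_0$ away from the nodes. Therefore
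$$\int f\,d\sigma_N=\int f_0\,d\sigma_N=\int f_0\,d\sigma<\int f\,d\sigma=1. \qquad\square$$

The next lemma uses the Riccati equation in the time domain, in the manner of Simon's equation for the $A$-amplitude [16].

**Lemma 4.** *For large $N$, the coupling generated by $\sigma_N$ satisfies, on $[-\frac12,\frac12]$,*
$$\|\beta-a\|_\infty\le C\sqrt N\,\eta_N,\qquad \|\beta-a\|_*\le C\eta_N .$$

**Proof:** Put $R(x,t)=b^Te^{tJ}b$ and $R^0(t)=\int e^{t\mu}d\sigma$. Let $*$ denote convolution over $[0,t]$. From (10) and the identity $2S\rho^0-a=a(\rho^0)^2$ we obtain
$$\partial_xR-2\partial_tR=-\beta\,R*R,\qquad 2\partial_tR^0=a\,R^0*R^0 .$$

Consider $D=R-R^0$ on the triangle $x,t\ge0$, $t+2x\le1$. Then $D(0,t)=\mathcal E(t)$ and $\beta(x)-a=2D(x,0)$. Let $m(x)=\max_t|D(x,t)|$. As long as $m\le1$, integration along the characteristics gives
$$D(x,t)=\mathcal E(t+2x)-\int_0^x\Big[2D(y,0)\,R^0*R^0+2a\,R^0*D(y,\cdot)+O\big(m(y)^2\big)\Big](t+2x-2y)\,dy. \tag{15}$$
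Hence $m(x)\le\|\mathcal E\|_\infty+C\int_0^xm$. By Gronwall's inequality and continuity, for large $N$ we have $m\le C\sqrt N\eta_N<1$ on all of $[0,\frac12]$.

Now write $D(x,t)=\mathcal E(t+2x)+D_1(x,t)$ and substitute this in the integral of (15). The terms containing $\mathcal E$ are built from
$$\int_0^x\mathcal E(2y)\,(R^0*R^0)(t+2x-2y)\,dy\qquad\text{and}\qquad\int_0^{t'}R^0(t'-\theta)\,\mathcal E(\theta+2y)\,d\theta .$$
Both are $O(\eta_N)$, by (9) and Lemma 3. Also $m^2=O(N\eta_N^2)=O(\eta_N)$. So $m_1(x)=\max_t|D_1(x,t)|$ satisfies $m_1(x)\le C\eta_N+C\int_0^xm_1$, and therefore $m_1=O(\eta_N)$.

We conclude that $\beta(x)-a=2\mathcal E(2x)+O(\eta_N)$ for $0\le x\le\frac12$. Since $\beta$ is even, Lemma 3 gives both bounds. $\square$

### 5.2 Models of optimal order

**Theorem 3.** *For every $a>0$ there are $C$ and $N_0$ with the following property. For each $N\ge N_0$ there is a model $\widehat G\in\mathcal M_N$, with identical ends and one scalar signal in each direction, such that:*

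1. *$\|G-\widehat G\|\le C\eta_N$.*
2. *$\widehat G$ has the same residue as $G$ at $s=0$, and $\widehat G_o(0)=G_o(0)$.*
3. *$\widehat G$ is passive, that is, $\widehat G(s)+\widehat G(s)^*\ge0$ for $\operatorname{Re}s>0$.*
4. *The characteristic function has a simple zero at $s=0$, and its other zeros lie in a half-plane $\operatorname{Re}s\le-\delta_N<0$.*

**Proof:** Choose $\delta>0$ with $a-\delta>\sqrt{\max(0,a^2-\pi^2)}$, and let $\Omega=\{\operatorname{Re}s\ge-\delta\}$. This half-plane contains no point with $\gamma^2=-k^2\pi^2$ for an integer $k\ge1$. As $s\to\infty$ in $\Omega$ we have $\gamma-S\to0$, and so
$$e^{-S}(1+\cosh\gamma)=\tfrac12(1+e^{-S})^2+o(1),\qquad Y^0,\;Z^0=\tanh(S/2)+o(1).$$
It follows that on $\Omega$
$$|1+M^0_{11}|\ge e^{\operatorname{Re}S}/C,\qquad |Y^0|+|Z^0|\le C,\qquad |Y^0|\ge\min(1,|s|)/C .$$
Take the coupling generated by $\sigma_N$. By Lemmas 1 and 4, for large $N$ the function $1+M_{11}$ has no zero in $\Omega$, and
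$$Y=Y^0+O(\eta_N),\qquad Z=Z^0+O(\eta_N)\qquad\text{uniformly on }\Omega .$$

*Statements 1 and 2.* By the Schwarz lemma, a holomorphic function that is $O(\eta_N)$ on $\Omega$ and vanishes at $0$ is $O(\eta_N\min(1,|s|))$. Choose $g=-Y(0)=O(\eta_N)$. Then $h=(Y+g)/Y^0$ is holomorphic on $\Omega$ and equals $1+O(\eta_N)$. Define the real numbers
$$\kappa=h(0)=1+O(\eta_N),\qquad r=a-\frac{\kappa Z(0)}{1+gZ(0)}=O(\eta_N),$$
and put $\widehat G=\kappa\widetilde G+rI$.

This changes only the equations for $y_i$ in the realisation of Theorem 2. Hence $\widehat G\in\mathcal M_N$, with the same characteristic function. By (8) and a second use of the Schwarz lemma,
$$\widehat G_e-G_e=\frac{\kappa-h}{hY^0}+r=O(\eta_N),\qquad \widehat G_o-G_o=\frac{\kappa Z}{1+gZ}-Z^0+r=O(\eta_N).$$
Both differences are holomorphic on $\Omega$, and the second vanishes at $0$. This proves 1 and 2.

*Statement 3.* For $s=j\lambda$, equation (1) gives $\operatorname{Re}(u^*y)=2a\int|q|^2dx$. So $G_e-2/s$ and $G_o$ have positive real parts when $\lambda\ne0$. By (2), their values at $0$ are $a/3$ and $a$. As $|\lambda|\to\infty$ they approach $\coth(S/2)$ and $\tanh(S/2)$, whose real parts are at least $\tanh(a/2)$. Thus both real parts are at least $1/C$ on the whole imaginary axis.

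For large $N$, the bounded holomorphic functions $\widehat G_e-2/s$ and $\widehat G_o$ therefore have positive real parts on the axis. By the Poisson formula, the same holds in the right half-plane. Since $\operatorname{Re}(2/s)>0$ there, 3 follows.

*Statement 4.* The only zero of $(1+M_{11})(Y+g)(1+gZ)$ in $\Omega$ is the simple zero $s=0$. By (11), the zeros of $\Delta$ are eigenvalues of symmetric matrices, so they are real. For $S\ge a$ and $x=0$, (14) gives $P>0$ and $0<Q/P<1$, and hence $\Delta>0$. The finitely many zeros of $\Delta$ thus have $s<0$.

The claim now follows from Theorem 2. The zero at $s=0$ is present because it is a pole of $\widehat G$. $\square$

**Corollary 2.** *For every $a=\alpha T_d>0$ there is $C=C(a)$ such that, for all $N\ge1$,*
$$\frac a6\,e^{-4a}\,\frac{(a/8)^{2N}}{(N!)^2}\;\le\;E_N\;\le\;C\,\frac{(a/8)^{2N}}{(N!)^2}.$$

**Proof:** Combine Corollary 1 and Theorem 3. Remark 1 covers the finitely many $N<N_0$. $\square$

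The asymptotic number of states is the same if other delays are allowed.

**Corollary 3.** *Fix $a>0$ and $0<\tau\le1$. As $\varepsilon\to0$, the least $n$ for which $\mathcal D_n(\tau)$ contains a model of error at most $\varepsilon$ is*
$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$
*This remains true if the model must be passive.*

**Proof:** By Stirling's formula, Corollary 1 and Theorem 1 bound every error below by $\exp(-(1+o(1))\,n\log n)$. Theorem 3 with $N=\lfloor n/2\rfloor$ gives an upper bound of the same form. $\square$

### 5.3 Other model structures

We compare this rate with three customary structures. The first includes the finite difference model of [1], the second is of the kind used in [4], and the third is the basic method of characteristics [2]. The difficulty of the last one at zero frequency is known in practice [17].

**Theorem 4.** *Let $n\ge1$.*

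1. *Every rational model has error at least $1/\sinh a$.*
2. *If $W$ is a rational matrix of degree at most $n$, the model $\begin{bmatrix}\coth S&\operatorname{csch}S\\ \operatorname{csch}S&\coth S\end{bmatrix}+W$ has error at least $1/(Cn)$.*
3. *Let $\widehat G_e=Z_c\frac{1+H}{1-H}$ and $\widehat G_o=Z_c\frac{1-H}{1+H}$, where $Z_c$ is real rational of degree at most $n$ and $H$ is meromorphic in $\mathbb C$. Then the error is at least $a$. If one only requires the two reflection coefficients $(\widehat G_{e,o}-1)/(\widehat G_{e,o}+1)$ to be within $\varepsilon$ of the exact ones for all $s>0$, then $\varepsilon\ge e^{-26\sqrt n}/C$.*

**Proof:** At $s=jk\pi$, with integers $k\to\infty$, the expansion $\gamma=S-a^2/(2S)+O(S^{-3})$ gives
$$G_{12}=\frac{(-1)^k}{\sinh a}\left(1+\frac{a+\frac12a^2\coth a}{jk\pi}+O(k^{-2})\right).$$
A rational model with finite error has a limit at infinity, so 1 follows.

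At the same points $\operatorname{csch}S=(-1)^k/\sinh a$. Thus, from some $k_0$ onwards, $\operatorname{Im}(G_{12}-\operatorname{csch}S)$ alternates in sign and has modulus at least $1/(Ck)$. If the error were below $1/(C(k_0+2n+1))$, then $\operatorname{Im}W_{12}(j\lambda)$ would be continuous for $\lambda>0$ and would change sign $2n+1$ times. This is impossible, since its numerator has degree at most $2n$ in $\lambda$. This proves 2.

In case 3 we have $\widehat G_e\widehat G_o=Z_c^2$. If the error is finite, then at $s=0$ the function $\widehat G_e$ has a simple pole and $\widehat G_o$ is holomorphic. A square has even order, so $\widehat G_o(0)=0$, whereas $G_o(0)=a$.

For the last claim we may assume that $\varepsilon$ is small. For $s>0$, the functions $Y^0$ and $Z^0$ are positive and bounded, and $Z^0\ge1/C$. The hypothesis therefore gives $1/\widehat G_e=Y^0+O(\varepsilon)$ and $\widehat G_o=Z^0+O(\varepsilon)$. Consequently
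$$Z_c^{-2}=\frac{s}{s+2a}+O(\varepsilon).$$
The even rational function $f(x)=1/Z_c\big(2ax^2/(1-x^2)\big)$ has degree at most $2n$ and satisfies $|f^2-x^2|\le C\varepsilon$ on $[-1,1]$. It has constant sign where $x^2>C\varepsilon$. Hence one of $\pm f$ approximates $|x|$ within $3\sqrt{C\varepsilon}$.

By Newman's theorem [18], a rational function of degree at most $k$ cannot approximate $|x|$ on $[-1,1]$ better than an absolute constant times $e^{-9\sqrt k}$. Since $18\sqrt2<26$, the claim follows. $\square$

## 6 Case study

The pipe considered in [1] has $L=35$ km, $c=300$ m/s and $\alpha=0.0051\ \mathrm{s}^{-1}$, so $a=0.595$. Expansion of (3) at $s=0$ gives $\widehat G_o(0)=\tanh a\approx0.533$. The compact model therefore underestimates the steady pressure drop by about 10%, and its error is at least $0.061$.

For $N=1$ the rule of Section 5.1 has the node $0$ and the weight $a/2$. Equation (10) then has the solution
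$$\beta=a\operatorname{sech}(ax),\qquad P=S+\frac a2\tanh(ax),\qquad Q=\frac a2\operatorname{sech}(ax).$$
The model (13) has one state at each end, like (3). Before the corrections $g,\kappa,r$ it gives $Y(0)\approx0.004$ and $Z(0)\approx0.590$, against the exact values $0$ and $0.595$. The corrections remove both discrepancies.

For this pipe the rate takes the following values.

| $N$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\eta_N$ | $5.5\times10^{-3}$ | $7.6\times10^{-6}$ | $4.7\times10^{-9}$ | $1.6\times10^{-12}$ |

These numbers are not certified errors, since we have not evaluated the constants $C(a)$ and $N_0(a)$ of Theorem 3.

## Appendix A. Interpolation by exponentials

We use the Harish-Chandra–Itzykson–Zuber formula [19]. Let $\mathbf t,\mathbf y\in\mathbb C^n$ each have distinct entries, and put $V(\mathbf t)=\prod_{i<k}(t_k-t_i)$. With the normalised Haar measure on the unitary group, the formula states that
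$$I_n(\mathbf t,\mathbf y):=\int_{U(n)}e^{\operatorname{tr}(\operatorname{diag}(\mathbf t)\,U\operatorname{diag}(\mathbf y)\,U^*)}\,dU=\Big(\prod_{k=0}^{n-1}k!\Big)\frac{\det(e^{t_iy_k})}{V(\mathbf t)V(\mathbf y)} .$$

**Lemma 5.** *Let $\omega(t)=\prod_{i=1}^n(t-t_i)$ with $t_i\in[-1,1]$, and let $y_1<\dots<y_n$ lie in $[-a,a]$. For $t\in\mathbb C$, let $f$ be the solution of $\omega(d/d\mu)f=0$ that equals $e^{t\mu}$ at every $y_i$. Then, for $\mu\in[-a,a]$,*
$$|e^{t\mu}-f(\mu)|\le e^{a(2+|t|)}\,\frac{|\omega(t)|}{n!}\prod_{i=1}^n|\mu-y_i| .$$

**Proof:** By continuity we may assume that $\mathbf t^+=(t_1,\dots,t_n,t)$ and $\mathbf y^+=(y_1,\dots,y_n,\mu)$ have distinct entries. The interpolation error is the quotient of the determinants $\det(e^{t_iy_k})$ of orders $n+1$ and $n$. Hence
$$e^{t\mu}-f(\mu)=\frac{\omega(t)}{n!}\prod_{i=1}^n(\mu-y_i)\;\frac{I_{n+1}(\mathbf t^+,\mathbf y^+)}{I_n(\mathbf t,\mathbf y)} .$$

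Let $B$ be the leading $n\times n$ block of $U\operatorname{diag}(\mathbf y^+)U^*$, and let $\mathbf y'$ list its eigenvalues in increasing order. The last diagonal entry of the full matrix lies in $[-a,a]$. The distribution of $B$ is invariant under conjugation by $U(n)$. Therefore
$$|I_{n+1}(\mathbf t^+,\mathbf y^+)|\le e^{a|t|}\int e^{\operatorname{tr}(\operatorname{diag}(\mathbf t)B)}\,dU=e^{a|t|}\int I_n(\mathbf t,\mathbf y')\,dU .$$

By Cauchy's interlacing theorem, $\mathbf y'$ interlaces the ordered entries of $\mathbf y^+$. So does $\mathbf y$, and hence $\sum|y_i'-y_i|\le2a$. Since $|t_i|\le1$, the exponents in $I_n(\mathbf t,\mathbf y')$ and $I_n(\mathbf t,\mathbf y)$ differ by at most $2a$. Thus $I_n(\mathbf t,\mathbf y')\le e^{2a}I_n(\mathbf t,\mathbf y)$. $\square$

## Appendix B. An oscillatory integral

Van der Corput's lemma [20, Ch. VIII] bounds $\left|\int\psi e^{j\Phi}\right|$ over an interval, for a smooth real phase $\Phi$, by an absolute constant times
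$$\nu^{-1/k}\left(\sup|\psi|+\int|\psi'|\right).$$
It applies with $k=1$ if $\Phi'$ is monotone and $|\Phi'|\ge\nu$, and with $k=2$ if $|\Phi''|\ge\nu$.

**Lemma 6.** *On $[-1,1]$, $\|t\,T_n(t)\|_*\le Cn^{-1/2}$ for $n\ge1$.*

**Proof:** By symmetry it is enough to treat subintervals of $[0,1]$. The substitution $t=\cos\theta$ leads to integrals over subintervals of $[0,\pi/2]$ with
$$\psi=\cos\theta\sin\theta,\qquad \Phi=\lambda\cos\theta\pm n\theta .$$
If $|\lambda|\le n/2$, then $\Phi'$ is monotone and $|\Phi'|\ge n/2$. The integral is $O(1/n)$.

If $|\lambda|>n/2$, split the interval into the pieces $2^{-i-1}\le\cos\theta\le2^{-i}$, $i\ge0$. On the $i$-th piece, $|\Phi''|\ge n2^{-i-2}$ and $\sup|\psi|+\int|\psi'|\le3\cdot2^{-i}$. This piece contributes $O(2^{-i/2}n^{-1/2})$, and summation over $i$ gives the result. $\square$
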